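\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\GDD}{\mathrm{GDD}}

\title{\bf Minimax rates for intrinsic distances and data depth\\ from singular sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Intrinsic distances, depths and means require positive definite arguments, but a sample covariance matrix of $B$ observations in dimension $d>B$ is singular. We study how well the population quantities can still be estimated. The observations are real or complex Gaussian, $d/B\to\gamma>1$, and the population eigenvalues lie in a known interval $[1/\kappa,1]$. Let $\alpha\in(0,1)$ be the probability that planar Brownian motion started at $0$ leaves the disc $|z-1|<\sqrt\gamma$ before it hits $[1/\kappa,1]$. First, we prove that the minimax root mean squared error is $d^{1-\alpha+o(1)}$, both for the log-determinant and for the squared Riemannian distance between two unknown matrices. Second, consider a matrix separated from the rest of a collection by at least a small fixed multiple of $\sqrt d$. Its geodesic distance depth can be estimated with uniformly vanishing relative error if $\alpha>1/2$, and cannot if $\alpha<1/2$. Third, the minimax error for the intrinsic mean of $n$ matrices is $n^{-\alpha/2+o(1)}$ when $\log d\ll\log n\ll d$. The results rest on a general theorem that relates the best polynomial rate for $\tr f(\Sigma)$ to the domain of holomorphy of $f$.
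\end{abstract}

\section{Introduction}

Studies with many subjects, trials or clinical centers often produce one covariance matrix per unit. The questions of interest are then how far apart two units are, which units are central or outlying, and what the average matrix is. Chau, Ombao and von Sachs \cite{COS} address these questions through the affine-invariant geometry of Hermitian positive definite (HPD) matrices. Their geodesic distance depth ranks matrices by average Riemannian distance, and their intrinsic zonoid depth is maximal at the intrinsic mean.

In their clinical application the matrices are themselves estimates, and a stated advantage of the geodesic distance depth is that it can be computed in high dimension. These two features are in tension. Once the dimension $d$ exceeds the number $B$ of observations per unit, each sample covariance matrix is singular and lies at infinite distance from every HPD matrix. The population distances, depths and mean remain well-defined. This paper asks how accurately they can be recovered.

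Corrections for sampling error in this geometry have mainly been developed for $B\ge d$. Zhuang and Walden \cite{ZW} compute the bias of the intrinsic mean of identically distributed complex Wishart matrices. Couillet et al.\ \cite{CTZM} estimate the normalized squared Riemannian distance consistently when both sample sizes exceed $d$, and Bouchard et al.\ \cite{BMTGP} build a corrected intrinsic mean on their estimator. Remark 2 of \cite{CTZM} leaves open the case of a sample size below $d$, where the contour of integration encloses the singularity of the logarithm. For $d>B$, Cai, Liang and Zhou \cite{CLZ} show that $\log\det\Sigma$ cannot be estimated consistently, with a lower bound of constant order when $d/B$ is bounded. In the other direction, consistent estimators of the population spectrum \cite{EK,LW,KV} lead to an error $o(d)$ for well-conditioned matrices. To our knowledge, the correct power of $d$ between these two bounds was not known.

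The main contribution of this paper is to find this power for Gaussian observations with eigenvalues in a known interval. It is $1-\alpha$, where $\alpha$ is a harmonic measure that depends on the aspect ratio and on the bound for the condition number. The same number governs the Riemannian distance and produces a phase transition for the geodesic distance depth at $\alpha=1/2$. When $\log d\ll\log n\ll d$, it also gives the minimax exponent for the intrinsic mean, which is then not estimable at the parametric rate.

Several ideas are taken from earlier work. Kong and Valiant \cite{KV} estimate spectral moments by unbiased cycle statistics. The duality between polynomial approximation and moment matching is used in \cite{LNS,CL}, and Polyanskiy and Wu \cite{PW} evaluate related bias--variance problems by complex analysis. The likelihood ratio of a randomly oriented spike is studied in \cite{OMH}, and our approximation scheme is the classical one of Walsh \cite{W}. Two further ingredients make the exponents match: a variance bound with the exact exponential growth in the degree, and a lower bound that changes a positive fraction of the eigenvalues one at a time.

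Section 2 introduces the model and the exponent. Section 3 treats general spectral averages. Section 4 applies the results to distances and depth, and Section 5 to the intrinsic mean. The proofs are in the Appendix.

\section{Preliminaries}

\subsection{Geometry of HPD matrices}

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, with $\beta=1$ or $\beta=2$ respectively. On the $(d\times d)$ positive definite matrices over $\mathbb F$, the affine-invariant metric is $\langle v_1,v_2\rangle_y=\tr(y^{-1}v_1y^{-1}v_2)$. Its distance and logarithmic map are
\[
\delta_R(x,y)=\|\log(y^{-1/2}xy^{-1/2})\|_F,\qquad
\Log_y(x)=y^{1/2}\log(y^{-1/2}xy^{-1/2})\,y^{1/2}.
\]
The function $\frac12\delta_R(x,\cdot)^2$ has Riemannian gradient $-\Log_y(x)$ at $y$, and its Hessian is at least the identity \cite{B,Ka}. The \emph{intrinsic mean} $\mu$ of $\Sigma_1,\dots,\Sigma_n$ minimizes $\sum_i\delta_R(\Sigma_i,\cdot)^2$. With $v(y)=n^{-1}\sum_i\Log_y(\Sigma_i)$, it follows that
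\begin{equation}\label{eq:mean}
v(\mu)=0,\qquad
\langle v(y),\Log_y(\mu)\rangle_y\ge\delta_R(y,\mu)^2,\qquad
\log\det\mu=\frac1n\sum_{i=1}^n\log\det\Sigma_i .
\end{equation}

Write $M_s=sx+(1-s)y$. We will use the representations
\begin{align}
\Log_y(x)&=\int_0^1(x-y)M_s^{-1}y\,ds=\int_0^1\big(y-yM_s^{-1}y\big)\frac{ds}{s},\label{eq:log}\\
\delta_R(x,y)^2&=2\int_0^1\frac{\log\det M_s-s\log\det x-(1-s)\log\det y}{s(1-s)}\,ds.\label{eq:dist}
\end{align}
By simultaneous diagonalization it suffices to check them for scalars with $y=1$. Then \eqref{eq:log} is elementary, and \eqref{eq:dist} reduces to it on differentiating in $\log x$.

\subsection{Sampling model and minimax risk}

Fix $\kappa>1$ and put $J=[1/\kappa,1]$ and $h=1-1/\kappa$. Let $\K$ be the convex set of Hermitian matrices with spectrum in $J$. Let $\K_*\subset\K$ consist of those with at least $d/2$ eigenvalues equal to $1$. By congruence, the results on distances, depths and means apply equally to any known order interval $y_0/\kappa\le x\le y_0$. For $x,y\in\K$,
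\begin{equation}\label{eq:compare}
\|x-y\|_F\le\delta_R(x,y)\le\kappa\|x-y\|_F,\qquad \delta_R(x,y)\le\sqrt d\,\log\kappa .
\end{equation}
The first inequality follows from $\delta_R(x,y)\ge\|\log x-\log y\|_F$, see \cite[Chapter 6]{B}. The second bounds the length of the straight segment, and the third holds because $y^{-1}x$ has spectrum in $[1/\kappa,\kappa]$.

The unknown matrices $\Sigma_1,\dots,\Sigma_n\in\K$ are arbitrary. We observe independent matrices $Z_i\in\mathbb F^{d\times B}$ whose columns are independent centered Gaussian vectors with covariance $\Sigma_i$, circularly symmetric if $\mathbb F=\mathbb C$. Estimators may be randomized, so by sufficiency it is equivalent to observe the sample covariance matrices $Z_iZ_i^*/B$. The minimax risk of a real functional $T$ over a parameter set $\Theta$ is
\[
\Risk(T;\Theta)=\inf_{\hat T}\sup_{\Theta}\big(\E|\hat T-T|^2\big)^{1/2}.
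\]
Except in Lemma \ref{lem:var} and Proposition \ref{prop:fixed}, we assume that $B=B(d)$ and
\[
d\to\infty,\qquad d/B\to\gamma\in(1,\infty).
\]
The number $n$ may depend on $d$. Constants $c,C>0$ may depend on $\gamma$, $\kappa$ and other quantities that have been fixed, but not on $d$ or $n$.

\subsection{Harmonic measure}

For $\rho>1$ let $D_\rho=\{z\in\mathbb C:|z-1|<\rho\}$. We write $\|\cdot\|_\rho$ and $\|\cdot\|_J$ for the supremum norms on $D_\rho$ and $J$. Let $u_\rho$ be the continuous function on $\overline{D_\rho}$ that is harmonic on $D_\rho\setminus J$, equal to $0$ on $J$, and equal to $1$ on $\partial D_\rho$. Since $D_\rho\setminus J$ is conformally an annulus, the level sets $\{u_\rho=t\}$, $0<t<1$, are analytic Jordan curves around $J$. For a polynomial $g$, the two-constants theorem \cite{R} states that
\begin{equation}\label{eq:two}
|g(z)|\le\|g\|_J^{1-u_\rho(z)}\,\|g\|_\rho^{u_\rho(z)},\qquad z\in D_\rho .
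\end{equation}

\begin{defn}[Estimation exponents]
Put $u=u_{\sqrt\gamma}$ and $\alpha=u(0)$. For continuous $f:J\to\mathbb R$, put
\[
\alpha(f)=\sup\big\{t\in(0,1]: f\text{ extends holomorphically to }\{u<t\}\big\},
\]
with $\alpha(f)=0$ if there is no such $t$.
\end{defn}

The number $\alpha$ is the exit probability described in the abstract. It is given explicitly by
\begin{equation}\label{eq:alpha}
\alpha=1-\frac{\Phi(w_0)}{\Phi(w_1)},\qquad
\Phi(w)=\int_0^w\frac{ds}{\sqrt{(w_1^2-s^2)(1-s^2)}},
\end{equation}
where $w_0=(\sqrt\gamma-1)/(\sqrt\gamma+1)$ and $w_1=(\sqrt\gamma-h)/(\sqrt\gamma+h)$. Indeed, $w(z)=(\sqrt\gamma-1+z)/(\sqrt\gamma+1-z)$ maps the disc onto the right half-plane, $J$ onto $[w_1,1]$, and $0$ to $w_0$. The Schwarz--Christoffel map $\Phi$ takes the first quadrant onto a rectangle whose vertical sides correspond to the imaginary axis and $[w_1,1]$. By reflection, $u=1-\operatorname{Re}\Phi(w)/\Phi(w_1)$.

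This formula also shows that $u\ge\alpha$ on $(1-\sqrt\gamma,0]$. Hence $\alpha(f)\ge\alpha$ for $f(x)=\log x$ and for $f(x)=1/x$.

\section{Spectral averages from singular samples}

In view of \eqref{eq:mean} and \eqref{eq:dist}, the basic quantity is the log-determinant. More generally, consider
\[
T_f=\frac1{nd}\sum_{i=1}^n\tr f(\Sigma_i).
\]

\subsection{Unbiased matrix polynomials}

\begin{defn}[Polynomial estimator]
Let $Z$ have columns $z_1,\dots,z_B$ and put $B^{\underline k}=B(B-1)\cdots(B-k+1)$. For a real polynomial $p(x)=\sum_{k\le K}c_kx^k$ with $K<B$, define
\[
\hat p(Z)=c_0\Id+\sum_{k=1}^K\frac{c_k}{B^{\underline k}}\sum_{b_1,\dots,b_k\text{ distinct}}
(z_{b_1}z_{b_1}^*)\cdots(z_{b_k}z_{b_k}^*).
\]
\end{defn}

This Hermitian $U$-statistic is unbiased for $p(\Sigma)$. Its variance is controlled by the size of $p$ on a complex disc.

\begin{lemma}\label{lem:var}
Let $0<\Sigma\le\Id$, $\rho>1$, and suppose that $\lambda:=\frac{d+2K}{(B-K)\rho^2}<1$. Then
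\[
\operatorname{Var}\big(\tr\hat p(Z)\big)\le\frac{2\rho^2\lambda}{1-\lambda}\|p'\|_\rho^2,\qquad
\E\|\hat p(Z)-p(\Sigma)\|_F^2\le\frac{d\rho^2\lambda}{(\rho-1)^2(1-\lambda)}\|p\|_\rho^2 .
\]
\end{lemma}

If $K=o(d)$, the lemma applies for large $d$ with any fixed $\rho>\sqrt\gamma$. Such a disc contains the singularity of the logarithm, so a small bias on $J$ has to be paid for with a large variance. The next lemma quantifies this exchange.

\begin{lemma}\label{lem:approx}
Let $0<t<\alpha(f)$. There exist $\rho>\sqrt\gamma$ and $C$ such that, for every $N\ge2$, some real polynomial $p$ of degree at most $C\log N$ satisfies
\[
\|f-p\|_J+\|f''-p''\|_J\le CN^{-t},\qquad \|p\|_\rho+\|p'\|_\rho\le CN^{1-t}.
\]
\end{lemma}

\subsection{A lower bound for all estimators}

The same exchange, on any disc of radius less than $\sqrt\gamma$, constrains every estimator. Define
\[
\mathcal E_f(\eta,\rho)=\inf_p\big\{\|f-p\|_J+\eta\|p'\|_\rho\big\},
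\]
where $p$ ranges over all real polynomials.

\begin{prop}\label{prop:lower}
Let $1<\rho<\sqrt\gamma$, $\log n=o(d)$ and $N=d\sqrt n$. For continuous $f:J\to\mathbb R$ and all large $d$,
\[
\Risk(T_f;\K_*^n)\ge c\,\mathcal E_f(1/N,\rho)-C\|f\|_J/N .
\]
\end{prop}

\subsection{Minimax exponents}

\begin{theorem}\label{thm:main}
Let $\log n=o(d)$ and $N=d\sqrt n$, and let $f:J\to\mathbb R$ be continuous.
\begin{enumerate}
\item[(i)] $\Risk(T_f;\K^n)\le N^{-\alpha(f)+o(1)}$.
\item[(ii)] If $n$ is fixed and $\alpha(f)<1$, this exponent cannot be improved:
\[
\limsup_{d\to\infty}\frac{\log\Risk(T_f;\K^n)}{\log N}=-\alpha(f).
\]
\item[(iii)] For the logarithm, $\Risk(T_{\log};\K^n)=N^{-\alpha+o(1)}$. The same holds over $\K_*^n$.
\item[(iv)] If $n=1$ and $\alpha<t<1/2$, every sequence of estimators $\hat L$ satisfies
\[
\liminf_{d\to\infty}\ \sup_{\Sigma\in\K_*}\mathbb P\big(|\hat L-\log\det\Sigma|>d^{1-t}\big)\ge\frac12 .
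\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $n=1$, part (iii) says that the minimax error for $\log\det\Sigma$, and hence for the Gaussian entropy, is $d^{1-\alpha+o(1)}$. By part (ii), no polynomial rate is possible for $d^{-1}\tr f(\Sigma)$ unless $f$ is real analytic on $J$.
\end{remark}

\section{Application: Riemannian distance and geodesic distance depth}

The matrix $\sqrt s\,Z_1+\sqrt{1-s}\,Z_2$ is a Gaussian sample with covariance $s\Sigma_1+(1-s)\Sigma_2\in\K$. Every log-determinant in \eqref{eq:dist} can therefore be estimated, although both sample covariance matrices are singular.

\begin{theorem}\label{thm:dist}
$\Risk\big(\delta_R(\Sigma_1,\Sigma_2)^2;\K^2\big)=d^{1-\alpha+o(1)}$.
\end{theorem}

Following \cite{COS}, the geodesic distance depth of $\Sigma_1$ within the collection is
\[
\GDD=\exp\Big(-\frac1n\sum_{j=1}^n\delta_R(\Sigma_1,\Sigma_j)\Big).
\]
It is exponentially small when the distances are of order $\sqrt d$, so we measure its error on the logarithmic scale. Fix $0<c_0\le\frac13\log\kappa$ and define the separated class
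\[
\Theta_{\rm sep}=\big\{(\Sigma_1,\dots,\Sigma_n)\in\K^n:\ \delta_R(\Sigma_1,\Sigma_j)\ge c_0\sqrt d\ \text{ for all }j\ge2\big\}.
\]

\begin{theorem}\label{thm:depth}
For any $n=n(d)\ge2$,
\[
\Risk(\log\GDD;\Theta_{\rm sep})=d^{1/2-\alpha+o(1)},\qquad
\Risk(\log\GDD;\K^n)=d^{\max(1/2-\alpha,\,0)+o(1)}.
\]
An estimator with $\widehat{\GDD}/\GDD\to1$ in probability, uniformly over $\Theta_{\rm sep}$, exists if $\alpha>1/2$ and does not exist if $\alpha<1/2$. Moreover, $\alpha-1/2$ has the same sign as
\begin{equation}\label{eq:threshold}
4\sqrt\gamma\,(\sqrt\gamma+h)^2-h(\sqrt\gamma+1)^4 .
\end{equation}
\end{theorem}

The case $n=2$ gives the minimax exponents for the distance $\delta_R(\Sigma_1,\Sigma_2)$ itself.

\begin{example}
For $\kappa=2$, expression \eqref{eq:threshold} changes sign at $\gamma\approx19$. In the high-dimensional limit, one observation per eighteen variables is then enough to recover the depth on $\Theta_{\rm sep}$ with vanishing relative error. For $\kappa=10$ the transition occurs at $\gamma\approx1.66$, and one observation per two variables is too few for any method.
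\end{example}

\section{Application: the intrinsic mean}

Since $\K$ has diameter of order $\sqrt d$, we use the normalized risk
\[
\Risk_\mu=\inf_{\hat\mu}\sup_{\K^n}\big(d^{-1}\E\,\delta_R(\hat\mu,\mu)^2\big)^{1/2}.
\]

\begin{theorem}\label{thm:mean}
If $n\to\infty$ and $\log n=o(d)$, then
\[
(d\sqrt n)^{-\alpha-o(1)}\le\Risk_\mu\le n^{-\alpha/2+o(1)}.
\]
If in addition $\log d=o(\log n)$, then $\Risk_\mu=n^{-\alpha/2+o(1)}$.
\end{theorem}

The upper bound holds for every $\gamma>1$, however slowly $n$ grows. The estimator takes $O(\log n)$ gradient steps, each based on \eqref{eq:log} and a fresh batch of units. Some restriction on the growth of $n$ is necessary, as the following result shows.

\begin{prop}\label{prop:fixed}
If $d>B$ are fixed, then $\Risk(T_{\log};\K^n)$ and $\Risk_\mu$ stay bounded away from zero as $n\to\infty$.
\end{prop}

\section{Concluding remarks}

For well-conditioned Gaussian populations with proportionally more variables than observations, intrinsic distances and depths can be estimated at rates determined by a single harmonic measure. The estimators require the interval $J$ to be known, and we have not studied their computational cost. Three questions remain open here: the subpolynomial factors in the rates, the consistency of the depth at exactly $\alpha=1/2$, and the exact rate for the intrinsic mean when $n$ is at most polynomial in $d$. In that last regime the two bounds in Theorem \ref{thm:mean} do not match.

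\begin{thebibliography}{99}\small
\bibitem{B} Bhatia, R. (2007). \emph{Positive Definite Matrices}. Princeton University Press.
\bibitem{BMTGP} Bouchard, F., Mian, A., Tiomoko, M., Ginolhac, G. and Pascal, F. (2024). Random matrix theory improved Fr\'echet mean of symmetric positive definite matrices. \emph{Proc. ICML}. arXiv:2405.06558.
\bibitem{CLZ} Cai, T. T., Liang, T. and Zhou, H. H. (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. \emph{J. Multivariate Anal.} 137, 161--172.
\bibitem{CL} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\bibitem{COS} Chau, J., Ombao, H. and von Sachs, R. (2017). Intrinsic data depth for Hermitian positive definite matrices. arXiv:1706.08289.
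\bibitem{CTZM} Couillet, R., Tiomoko, M., Zozor, S. and Moisan, E. (2019). Random matrix-improved estimation of covariance matrix distances. \emph{J. Multivariate Anal.} 174. arXiv:1810.04534.
\bibitem{EK} El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. \emph{Ann. Statist.} 36, 2757--2790.
\bibitem{FK} Faraut, J. and Kor\'anyi, A. (1994). \emph{Analysis on Symmetric Cones}. Oxford University Press.
\bibitem{Ka} Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. \emph{Comm. Pure Appl. Math.} 30, 509--541.
\bibitem{KV} Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2218--2247.
\bibitem{LW} Ledoit, O. and Wolf, M. (2015). Spectrum estimation: a unified framework for covariance matrix estimation and PCA in large dimensions. \emph{J. Multivariate Anal.} 139, 360--384.
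\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\bibitem{OMH} Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 1204--1231.
\bibitem{PW} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem{R} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\bibitem{W} Walsh, J. L. (1969). \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, 5th ed. American Mathematical Society.
\bibitem{ZW} Zhuang, L. and Walden, A. T. (2017). Intrinsic analysis of the sample Fr\'echet mean and sample mean of complex Wishart matrices. arXiv:1711.10646.
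\end{thebibliography}

\section{Appendix: Proofs}

\subsection{Proof of Lemma \ref{lem:var}}

\textbf{Orthogonal expansion.} By unitary invariance, take $\Sigma=\operatorname{diag}(\sigma_j)$. Put $Y_b=z_bz_b^*-\Sigma$ and $R=(\zeta\Id-\Sigma)^{-1}$, and define
\[
P_r(Y_1,\dots,Y_r)=\sum_{\pi\in S_r}\frac1{2\pi i}\oint_{\partial D_\rho}p(\zeta)\,RY_{\pi(1)}R\cdots Y_{\pi(r)}R\,d\zeta .
\]
For $p(\zeta)=\zeta^k$, the summand is the sum of all words of length $k$ that contain $Y_{\pi(1)},\dots,Y_{\pi(r)}$ in this order and $\Sigma$ elsewhere. Substituting $z_bz_b^*=\Sigma+Y_b$ thus gives the Hoeffding decomposition
\[
\hat p(Z)-p(\Sigma)=\sum_{r=1}^K\frac1{B^{\underline r}}\sum_{b_1<\dots<b_r}P_r(Y_{b_1},\dots,Y_{b_r}).
\]
Terms with different index sets are orthogonal. Hence
\begin{equation}\label{eq:hoeffding}
\E\|\hat p(Z)-p(\Sigma)\|_F^2=\sum_{r=1}^K\frac{\E\|P_r\|_F^2}{r!\,B^{\underline r}},\qquad
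\operatorname{Var}(\tr\hat p(Z))=\sum_{r=1}^K\frac{\E|\tr P_r|^2}{r!\,B^{\underline r}}.
\end{equation}
These moments depend only on the covariance of the $Y_b$. We may therefore replace $Y_b$ by $\Sigma^{1/2}G_b\Sigma^{1/2}$, where the $G_b$ are independent centered Gaussian Hermitian matrices with $\E(\tr G_bH)^2=(2/\beta)\|H\|_F^2$ for Hermitian $H$.

\medskip\noindent
\textbf{Symmetrized products.} Put $s_r=\sum_{\pi\in S_r}G_{\pi(1)}\cdots G_{\pi(r)}$ and $t_r=r^{-1}\tr s_r$, and view both as complex multilinear functions of $G_1,\dots,G_r$. We claim that
\begin{equation}\label{eq:euler}
\E t_r^2\le\frac2\beta\,(r-1)!\prod_{j=0}^{r-1}(d+2j/\beta),\qquad
\E\|s_r\|_F^2\le r!\,d\,(d+2r)^r .
\end{equation}
The real variable $t_r$ is a sum of traces over the $(r-1)!$ cyclic orders. By symmetry,
\[
\E t_r^2=(r-1)!\sum_{j_1,\dots,j_r}\E\Big[t_r\prod_{l=1}^r\overline{(G_l)_{j_lj_{l+1}}}\Big],\qquad j_{r+1}=j_1 .
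\]
In terms of matrix units, $\E[\overline{G_{ab}}\,G]$ equals $e_{ab}$ in the complex case and $e_{ab}+e_{ba}$ in the real case. Each summand therefore counts the Eulerian circuits of the multigraph with labeled edges $(j_l,j_{l+1})$. Edges are directed in the complex case. In the real case every edge, including a loop, has two possible orientations.

Let $m_a$ be the number of indices $l$ with $j_l=a$. In the complex case a circuit is determined by a bijection between incoming and outgoing edges at each vertex, so there are at most $\prod_am_a!$ circuits. In the real case it is determined by a pairing of the half-edges at each vertex and the orientation of the first edge, so there are at most $2\prod_a(2m_a-1)!!$.

Both bounds equal $(2/\beta)\E\prod_l|g_{j_l}|^2$, where $g$ is standard Gaussian in $\mathbb F^d$. Summing over the indices gives $(2/\beta)\E\|g\|^{2r}$, which proves the first part of \eqref{eq:euler}. The second follows from $t_{r+1}=\tr(G_{r+1}s_r)$, which gives $\E t_{r+1}^2=(2/\beta)\E\|s_r\|_F^2$.

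\medskip\noindent
\textbf{The resolvents.} For $\zeta\in\partial D_\rho$ we have $|\zeta-\sigma_j|\ge\rho-1+\sigma_j\ge\rho\sigma_j$. Let $A$ be a diagonal square root of $\Sigma R$, so that $\|A\|_{\rm op}^2\le1/\rho$. Each element $e$ of the standard orthonormal basis of the Hermitian matrices satisfies $AeA=c_ee$ with $|c_e|\le1/\rho$. The second moment of a multilinear function of $G_1,\dots,G_r$ is $(2/\beta)^r$ times the sum of its squared norms over tuples of basis elements. Replacing every $G_b$ by $AG_bA$ therefore multiplies this moment by at most $\rho^{-2r}$.

Now
\[
P_r=\frac1{2\pi i}\oint p(\zeta)\,\Sigma^{-1/2}A\;s_r(AG_1A,\dots,AG_rA)\;A\Sigma^{-1/2}\,d\zeta,
\]
and $\|A\Sigma^{-1/2}\|_{\rm op}^2=\|R\|_{\rm op}\le1/(\rho-1)$. Since $dR/d\zeta=-R^2$, integration by parts also gives
\[
\tr P_r=\frac1{2\pi i}\oint p'(\zeta)\,t_r(AG_1A,\dots,AG_rA)\,d\zeta .
\]
By Minkowski's inequality,
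\[
\E\|P_r\|_F^2\le\frac{\rho^{2-2r}}{(\rho-1)^2}\|p\|_\rho^2\,\E\|s_r\|_F^2,\qquad
\E|\tr P_r|^2\le\rho^{2-2r}\|p'\|_\rho^2\,\E t_r^2 .
\]
Insert these bounds and \eqref{eq:euler} in \eqref{eq:hoeffding}, use $B^{\underline r}\ge(B-K)^r$, and sum the geometric series. \qed

\subsection{Proof of Lemma \ref{lem:approx}}

We first compare discs. Let $1<\rho_1<\rho_2$. The maximum principle on the annulus $1\le|z-1|\le\rho_2$ gives $u_{\rho_2}(z)\ge\log|z-1|/\log\rho_2$ there. A second application, on $D_{\rho_1}\setminus J$, yields for $0<s\le1$
\begin{equation}\label{eq:discs}
u_{\rho_1}\le\frac{\log\rho_2}{\log\rho_1}\,u_{\rho_2}\ \text{ on }D_{\rho_1},\qquad
\Big\{u_{\rho_2}<s\,\frac{\log\rho_1}{\log\rho_2}\Big\}\subset\{u_{\rho_1}<s\}.
\end{equation}
We can thus choose $\rho_2>\sqrt\gamma$, $s\in(t,1)$ and $\varepsilon\in(0,s-t)$ such that $f$ is holomorphic near $\{u_{\rho_2}\le s\}$.

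The function $1-u_{\rho_2}$ is superharmonic, is harmonic off $J$, and vanishes on the circle. By the Riesz representation theorem \cite{R}, it is a Green potential. That is, for some probability measure $\omega$ on $J$ and some $V>0$,
\[
\int\log|b_\xi(z)|\,\omega(d\xi)=-V\big(1-u_{\rho_2}(z)\big),\qquad
b_\xi(z)=\frac{\rho_2(z-\xi)}{\rho_2^2-(\xi-1)(z-1)} .
\]
Let $m=\lceil V^{-1}\log N\rceil$ and choose $\xi_1,\dots,\xi_m\in J$ whose empirical measures converge weakly to $\omega$ as $m\to\infty$. The Blaschke product $Q=\prod_jb_{\xi_j}$ satisfies $|Q|\le1$ on $\overline{D_{\rho_2}}$. Uniformly on compact subsets of $D_{\rho_2}\setminus J$, it also satisfies $|Q(z)|=N^{-1+u_{\rho_2}(z)+o(1)}$. Define
\[
g(z)=\frac1{2\pi i}\oint_{\{u_{\rho_2}=s\}}\frac{Q(\zeta)-Q(z)}{Q(\zeta)(\zeta-z)}\,f(\zeta)\,d\zeta .
\]
This function is holomorphic near $\overline{D_{\rho_2}}$, and estimating it on the circle gives $\|g\|_{\rho_2}\le N^{1-s+o(1)}$. Inside the contour, Cauchy's formula gives
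\[
f(z)-g(z)=\frac{Q(z)}{2\pi i}\oint_{\{u_{\rho_2}=s\}}\frac{f(\zeta)}{Q(\zeta)(\zeta-z)}\,d\zeta .
\]
Hence $|f-g|\le N^{\varepsilon-s+o(1)}\le CN^{-t}$ on the curve $\{u_{\rho_2}=\varepsilon\}$, and therefore inside it. Cauchy's estimates give the same bound for $f''-g''$ on $J$.

Fix $\rho\in(\sqrt\gamma,\rho_2)$ and truncate the Taylor series of $g$ about $1$ at degree $C\log N$. For large $C$, the truncation error and its first two derivatives are $O(1/N)$ on $D_\rho$. Taking real parts of the coefficients preserves all the bounds. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Let $\eta\in(0,1)$ satisfy $\log(1/\eta)=o(d)$, and write $\mathcal E=\mathcal E_f(\eta,\rho)$. We use the Hellinger distance $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$. Fix $\rho_1\in(\rho,\sqrt\gamma)$. Choose $\varepsilon\in(0,1/2)$ so small that $m=\lfloor\varepsilon d\rfloor$ and $d'=d-m+1$ satisfy $(B+2m)/d'\le\rho_1^{-2}$ for large $d$.

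\medskip\noindent
\textbf{Step 1: two eigenvalue distributions.} The map $g\mapsto\mathcal E_g(\eta,\rho)$ is a seminorm on $C(J)$ bounded by $\|g\|_J$. By the Hahn--Banach theorem there is a signed measure $\tau$ on $J$ with
\[
|\tau|(J)\le1,\qquad \int f\,d\tau=\mathcal E,\qquad \Big|\int p\,d\tau\Big|\le\eta\|p'\|_\rho\quad\text{for all real polynomials }p.
\]
In particular $\tau(J)=0$, and the moments $\tau_k=\int(1-x)^k\,\tau(dx)$ satisfy $|\tau_k|\le\min(\eta k\rho^{k-1},h^k)$. The positive and negative parts $\tau_\pm$ have equal mass, at most $1/2$. Complete each to a probability measure $\pi_\pm$ by adding an atom at $1$. Then $\pi_+-\pi_-=\tau$ and $\pi_\pm(\{1\})\ge1/2$.

\medskip\noindent
\textbf{Step 2: one hidden eigenvalue.} Let $v$ be uniform on the unit sphere of $\mathbb F^{d'}$. Let $P_x$ be the law of $B$ vectors that, given $v$, are independent Gaussian with covariance $\Id-(1-x)vv^*$. Put $L_x=dP_x/dP_1$ and $\theta=\beta/2$. With $v'$ an independent copy of $v$, Gaussian integration gives
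\[
\int L_xL_{x'}\,dP_1=\E\big[1-(1-x)(1-x')|v^*v'|^2\big]^{-\theta B}=\sum_{k\ge0}a_k(1-x)^k(1-x')^k .
\]
Since $|v^*v'|^2$ has the $\operatorname{Beta}(\theta,\theta(d'-1))$ distribution, the coefficients are, in rising factorials,
\begin{equation}\label{eq:ak}
a_k=\frac{(\theta B)_k(\theta)_k}{k!\,(\theta d')_k}\le\prod_{j=0}^{k-1}\frac{\theta B+j}{\theta d'+j}.
\end{equation}
Every factor is at most $1$, and the first $m$ factors are at most $\rho_1^{-2}$. Consequently
\[
\int\Big(\int L_x\,\tau(dx)\Big)^2dP_1=\sum_{k\ge1}a_k\tau_k^2
\le\eta^2\sum_{k\le m}k^2(\rho/\rho_1)^{2k}+\rho_1^{-2m}\sum_{k>m}h^{2k}\le C\eta^2
\]
for large $d$. The mixtures $Q_\pm=\int P_x\,\pi_\pm(dx)$ have densities at least $1/2$ with respect to $P_1$. It follows that $H(Q_+,Q_-)\le C\eta$.

\medskip\noindent
\textbf{Step 3: many hidden eigenvalues.} For $j=0,\dots,m$, define a prior $\Pi_j$ on $\K_*^n$ by
\[
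\Sigma_i=U_i\operatorname{diag}(x_{i1},\dots,x_{im},1,\dots,1)U_i^* .
\]
Here the $U_i$ are Haar distributed, $x_{il}\sim\pi_+$ for $l\le j$, $x_{il}\sim\pi_-$ for $l>j$, and all variables are independent.

To compare $\Pi_j$ with $\Pi_{j-1}$, condition on the collection $\mathcal G$ of all $x_{il}$ and all $l$-th columns of the $U_i$, for $l\le m$ and $l\ne j$. This collection has the same law under both priors. Given $\mathcal G$, the components of $Z_i$ along the revealed eigenvectors have the same law under both priors, and they are independent of the remaining component. The latter lives in a space of dimension $d'$, in which the $j$-th eigenvector is uniform. Its law is $Q_+$ under $\Pi_j$ and $Q_-$ under $\Pi_{j-1}$. Since $H^2$ is subadditive over products, the two conditional laws of the full data satisfy
\begin{equation}\label{eq:step}
H\le C\eta\sqrt n .
\end{equation}

\medskip\noindent
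\textbf{Step 4: the risk.} Take $\eta=1/N$, so that $H\le C/d$ in \eqref{eq:step}. Let $\hat T$ have root mean squared error at most $r$ on $\K_*^n$. Write $\E_+$ and $\E_-$ for the conditional expectations given $\mathcal G$ under $\Pi_j$ and $\Pi_{j-1}$. Then $\E_+T_f-\E_-T_f=\mathcal E/d$, and both conditional standard deviations of $T_f$ are at most $\|f\|_J/N$. With $a=\E_-T_f$, the Cauchy--Schwarz inequality gives
\[
|\E_+\hat T-\E_-\hat T|\le H\sum_\pm\big(\E_\pm(\hat T-a)^2\big)^{1/2}
\le\frac Cd\Big(r+\frac{\|f\|_J}N+\frac{\mathcal E}d\Big).
\]
Average over $\mathcal G$ and sum over $j=1,\dots,m$. From $\Pi_0$ to $\Pi_m$ the mean of $T_f$ increases by $m\mathcal E/d$, while the bias of $\hat T$ is at most $r$ at each end. Thus
\[
\frac md\,\mathcal E-2r\le C\Big(r+\frac{\|f\|_J}N+\frac{\mathcal E}d\Big).
\]
Since $m/d\to\varepsilon>0$, the last term can be absorbed on the left for large $d$. \qed

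\subsection{Proof of Theorem \ref{thm:main}}

\textbf{(i)} If $\alpha(f)=0$, use the estimator $0$. Otherwise fix $t\in(0,\alpha(f))$ and take $p$ from Lemma \ref{lem:approx}. Its degree is $O(\log N)=o(d)$, so Lemma \ref{lem:var} applies with $\lambda\to\gamma/\rho^2<1$. The estimator $(nd)^{-1}\sum_i\tr\hat p(Z_i)$ has root mean squared error at most
\[
\|f-p\|_J+C\|p'\|_\rho/N\le CN^{-t}.
\]

\medskip\noindent
\textbf{(ii)} Suppose that the risk is $O(N^{-t})$ for some $t\in(\alpha(f),1)$, and fix $\rho\in(1,\sqrt\gamma)$. Since $n$ is fixed, consecutive values of $N$ have bounded ratio. Proposition \ref{prop:lower} and monotonicity in $\eta$ then give $\mathcal E_f(\eta,\rho)\le C\eta^t$ for all $\eta\le1$. Choose polynomials with
\[
\|f-p_j\|_J+2^{-j}\|p_j'\|_\rho\le C2^{-jt}.
\]
The difference $p_{j+1}-p_j$ is $O(2^{-jt})$ on $J$ and $O(2^{j(1-t)})$ on $D_\rho$. By \eqref{eq:two},
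\[
|p_{j+1}(z)-p_j(z)|\le C2^{-j(t-u_\rho(z))}.
\]
So $p_j$ converges locally uniformly on $\{u_\rho<t\}$ to a holomorphic extension of $f$. By \eqref{eq:discs}, $\alpha(f)\ge t\log\rho/\log\sqrt\gamma$. Letting $\rho\uparrow\sqrt\gamma$ gives a contradiction.

\medskip\noindent
\textbf{(iii)} The upper bound follows from (i). For the lower bound, fix $t\in(\alpha,1)$. By \eqref{eq:discs}, there are $\rho\in(1,\sqrt\gamma)$ and an integer $k\ge2$ with $u_\rho(0)+1/k<t$. We show that
\begin{equation}\label{eq:modulus}
\mathcal E_{\log}(\eta,\rho)\ge\eta^t\qquad\text{for all small }\eta .
\end{equation}
Suppose instead that $\|p-\log\|_J+\eta\|p'\|_\rho<\eta^t$, and put $g=p-\log$. Cauchy's estimates give $\|g\|_{C^k(J)}\le C\eta^{t-1}$. The Landau--Kolmogorov interpolation inequality then yields
\[
\|g'\|_J\le C\|g\|_J^{1-1/k}\|g\|_{C^k(J)}^{1/k}\le C\eta^{t-1/k}.
\]
The polynomial $zp'(z)-1$ is therefore $O(\eta^{t-1/k})$ on $J$ and $O(\eta^{t-1})$ on $D_\rho$. It equals $-1$ at $z=0$. By \eqref{eq:two}, $1\le C\eta^{t-1/k-u_\rho(0)}$, which fails for small $\eta$. This proves \eqref{eq:modulus}.

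Since $t<1$, Proposition \ref{prop:lower} now gives $\Risk(T_{\log};\K_*^n)\ge cN^{-t}$ for large $d$.

\medskip\noindent
\textbf{(iv)} Choose $t'\in(\alpha,t)$ and a radius $\rho$ for which \eqref{eq:modulus} holds with exponent $t'$. Use the priors of Step 3 above with $n=1$ and $\eta=1/(d\log d)$. By \eqref{eq:step}, convexity of $H^2$ and the triangle inequality, the laws of the data under $\Pi_0$ and $\Pi_m$ are at Hellinger distance at most $Cm\eta\to0$.

The two prior means of $\log\det\Sigma$ differ by at least $m\eta^{t'}\gg d^{1-t}$. The prior standard deviations are $O(\sqrt d)=o(d^{1-t})$. Test between the priors by comparing $\hat L$ with the midpoint of the two means. The two error probabilities sum to at least $1-o(1)$, and each is at most the supremum in (iv) plus $o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:dist}}

\textbf{Upper bound.} Write $\delta=\delta_R(\Sigma_1,\Sigma_2)$ and fix $t\in(0,\alpha)$. For $2\le N\le2d$, let $p$ be the polynomial of Lemma \ref{lem:approx} for $f=\log$. Put
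\[
\ell(s)=\tr\hat p\big(\sqrt s\,Z_1+\sqrt{1-s}\,Z_2\big),\qquad
S_N=2\int_{1/d}^{1-1/d}\frac{\ell(s)-s\ell(1)-(1-s)\ell(0)}{s(1-s)}\,ds .
\]
Let $M_s=s\Sigma_1+(1-s)\Sigma_2$. For $g$ analytic near $J$, the divided difference formula for the derivative of a matrix function, together with \eqref{eq:compare}, gives
\[
\Big|\frac{d^2}{ds^2}\tr g(M_s)\Big|\le\|g''\|_J\|\Sigma_1-\Sigma_2\|_F^2\le\|g''\|_J\,\delta^2 .
\]
Thus $\tr g(M_s)$ differs from its linear interpolant by at most $\frac12s(1-s)\|g''\|_J\delta^2$. With $g=\log$, this shows that truncating the integral \eqref{eq:dist} costs $O(\delta^2/d)=O(1)$. With $g=p-\log$, it bounds the remaining bias by $CN^{-t}\delta^2$.

By Lemma \ref{lem:var} and Minkowski's inequality, the standard deviation of $S_N$ is at most $CN^{1-t}\log d$. Therefore
\begin{equation}\label{eq:local}
\big(\E(S_N-\delta^2)^2\big)^{1/2}\le C\big(N^{-t}\delta^2+N^{1-t}\big)\log d .
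\end{equation}
For $N=d$, the right side is at most $Cd^{1-t}\log d$.

\medskip\noindent
\textbf{Lower bound.} For every $\Sigma$,
\begin{equation}\label{eq:reduce}
\delta_R(\Sigma,\kappa^{-1}\Id)^2-\delta_R(\Sigma,\kappa^{-1/2}\Id)^2=\log\kappa\cdot\log\det\Sigma+\tfrac34\,d\log^2\kappa .
\end{equation}
Samples from the two scalar matrices can be simulated. Any estimator of squared distances thus yields an estimator of $\log\det\Sigma$ with the same error up to a constant factor. Apply Theorem \ref{thm:main}(iii) with $n=1$. \qed

\subsection{Proof of Theorem \ref{thm:depth}}

\textbf{Upper bounds.} By Minkowski's inequality it suffices to estimate one distance $\delta=\delta_R(\Sigma_1,\Sigma_2)$. For $\delta>0$,
\begin{equation}\label{eq:sqrt}
\big|\sqrt{(S_N)_+}-\delta\big|\le|S_N-\delta^2|/\delta .
\end{equation}
On $\Theta_{\rm sep}$, \eqref{eq:local} with $N=d$ gives the error $Cd^{1/2-t}\log d$ for every $t\in(0,\alpha)$.

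On $\K^n$ we choose $N$ from the data. Put $\Delta=\|\Sigma_1-\Sigma_2\|_F^2\le d$, so that $\Delta\le\delta^2\le\kappa^2\Delta$. With $q(x)=x^2$, the statistic
\[
\hat\Delta=2\tr\hat q(Z_1)+2\tr\hat q(Z_2)-4\tr\hat q\big((Z_1+Z_2)/\sqrt2\big)
\]
is unbiased for $\Delta$, and it has variance $O(1)$ by Lemma \ref{lem:var}. Let $\hat N$ be the smallest power of two that is at least $\max\{2,\min(\hat\Delta,d)\}$, and set
\[
\hat\delta=\min\Big\{\sqrt{(S_{\hat N})_+},\ \kappa\sqrt{2\hat\Delta_+}\Big\}.
\]
Suppose that $\Delta\ge1$ and $|\hat\Delta-\Delta|\le\Delta/2$. Then the second entry of the minimum is at least $\delta$, and $\hat N$ is one of at most three powers of two in $[\Delta/2,3\Delta]$. By \eqref{eq:local} and \eqref{eq:sqrt}, this event contributes at most $C\delta^{2-4t}\log^2d$ to the mean squared error, where $1\le\delta\le C\sqrt d$.

In all other cases, $(\hat\delta-\delta)^2\le C(1+|\hat\Delta-\Delta|)$, which has bounded expectation. The root mean squared error is therefore at most $Cd^{\max(1/2-t,0)}\log d$.

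\medskip\noindent
\textbf{Lower bounds.} Let $\Sigma_1\in\K_*$ and $\Sigma_2=\dots=\Sigma_n=y$, where $y$ is $\kappa^{-1}\Id$ or $\kappa^{-1/2}\Id$. Then $\delta_R(\Sigma_1,y)\ge\sqrt{d/8}\,\log\kappa$, so both configurations lie in $\Theta_{\rm sep}$. Moreover,
\[
-\log\GDD=(1-1/n)\,\delta_R(\Sigma_1,y).
\]
Given an estimator of $\log\GDD$, simulate the samples from $y$ and truncate the resulting distance estimates to $[0,\sqrt d\log\kappa]$. Substituting them in \eqref{eq:reduce} estimates $\log\det\Sigma_1$ with an error at most $C\sqrt d$ times the sum of the two errors in $\log\GDD$. Theorem \ref{thm:main}(iii) gives the lower bound $d^{1/2-\alpha-o(1)}$ on both classes.

On $\K^n$ the risk is also bounded below by a constant. Take $\Sigma_2=\dots=\Sigma_n=\Id$, and compare $\Sigma_1=\Id$ with $\Sigma_1=\Id-hvv^*$ for uniform $v$. The value of $-\log\GDD$ is $0$ in the first case and at least $\frac12\log\kappa$ in the second. By \eqref{eq:ak} with $d$ in place of $d'$, the likelihood ratio has second moment at most $(1-h^2)^{-1}$. By Cauchy--Schwarz, an estimator with risk $r$ satisfies $\frac12\log\kappa-r\le r(1-h^2)^{-1/2}$.

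\medskip\noindent
\textbf{The transition.} If $\alpha>1/2$, the risk on $\Theta_{\rm sep}$ tends to zero, which gives ratio consistency. If $\alpha<1/2$, a uniformly ratio consistent estimator would, by the reduction above, estimate $\log\det\Sigma$ with error $o_{\mathbb P}(\sqrt d)$ uniformly on $\K_*$. This contradicts Theorem \ref{thm:main}(iv).

Finally, $\Phi(w)=\operatorname{sn}^{-1}(w/w_1)$ for the Jacobi function with modulus $w_1$. At half the quarter period, $\operatorname{sn}^2=1/(1+\sqrt{1-w_1^2})$. Hence $\Phi(w)=\Phi(w_1)/2$ precisely when $w^2=1-\sqrt{1-w_1^2}$. By \eqref{eq:alpha}, $\alpha-1/2$ has the sign of
\[
(1-w_0^2)^2-(1-w_1^2)=\frac{16\gamma}{(\sqrt\gamma+1)^4}-\frac{4h\sqrt\gamma}{(\sqrt\gamma+h)^2},
\]
which is the sign of \eqref{eq:threshold}. \qed

\subsection{Proof of Theorem \ref{thm:mean}}

We have $|\log\det\hat\mu-\log\det\mu|\le\sqrt d\,\delta_R(\hat\mu,\mu)$. Together with \eqref{eq:mean}, this gives
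\begin{equation}\label{eq:meanlower}
\Risk_\mu\ge\Risk(T_{\log};\K^n),
\end{equation}
and the lower bound follows from Theorem \ref{thm:main}(iii). We turn to the upper bound.

\medskip\noindent
\textbf{A contraction.} For $x\in\K$ and $y>0$, operator monotonicity of the logarithm gives
\[
-y\log(\kappa y)\le\Log_y(x)\le-y\log y .
\]
Since $v(\mu)=0$, these bounds show that $\mu\in\K$. With $\log s\le s-1$, they also show that $y+av(y)\in\K$ whenever $y\in\K$ and $0<a\le1/\kappa$.

By \eqref{eq:log}, for $x,y\in\K$ the matrix $\Log_y(x)$ is bounded in operator norm and is Lipschitz in $y$ for the Frobenius norm. The constants depend only on $\kappa$. Hence $\|v(y)\|_F\le C\delta_R(y,\mu)$, and the Euclidean gradient $-2y^{-1}\Log_y(\mu)y^{-1}$ of $\delta_R(\cdot,\mu)^2$ is $C$-Lipschitz on $\K$. Taylor's formula and \eqref{eq:mean} give
\begin{equation}\label{eq:contract}
\delta_R(y+av(y),\mu)^2\le(1-2a+Ca^2)\,\delta_R(y,\mu)^2\le(1-a/2)^2\,\delta_R(y,\mu)^2
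\end{equation}
for a small $a=a(\kappa)$, which we now fix. The same statements hold for every subcollection of the $\Sigma_i$ and its own mean.

\medskip\noindent
\textbf{The estimator.} Let $L=\lceil(2/a)\log n\rceil$. Choose uniformly at random disjoint batches $I_1,\dots,I_L\subset\{1,\dots,n\}$ of size $n_0=\lfloor n/L\rfloor$. Let $v_k$ and $\mu_k$ be the vector field and the intrinsic mean of batch $k$. By \eqref{eq:mean}, $\delta_R(\mu_k,\mu)\le\|v_k(\mu)\|_\mu$. The vector $v_k(\mu)$ is an average, without replacement, of centered vectors of norm $O(\sqrt d)$. Therefore
\begin{equation}\label{eq:batch}
\E\,\delta_R(\mu_k,\mu)^2\le Cd/n_0 .
\end{equation}

Fix $t\in(0,\alpha)$, and let $q$ be the polynomial of Lemma \ref{lem:approx} for $f(x)=1/x$ and $N=\sqrt{n_0}$. With independent standard Gaussian matrices $E_i\in\mathbb F^{d\times B}$, put
\[
\hat v_k(y)=\frac1{n_0}\sum_{i\in I_k}\int_{1/n}^1\Big(y-y\,\hat q\big(\sqrt s\,Z_i+\sqrt{1-s}\,y^{1/2}E_i\big)\,y\Big)\frac{ds}s .
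\]
Starting from $y_0=\Id$, let $y_k$ be the Frobenius projection of $y_{k-1}+a\hat v_k(y_{k-1})$ onto $\K$. The estimator is $\hat\mu=y_L$.

\medskip\noindent
\textbf{The error.} Condition on the batches and on $y=y_{k-1}$. The data in batch $k$ have not yet been used. Truncating \eqref{eq:log} at $1/n$ costs $O(\sqrt d/n)$ in Frobenius norm. For each $s$, the batch average of the matrices $\hat q(\cdot)$ estimates the batch average of $(s\Sigma_i+(1-s)y)^{-1}$. Its bias is at most $C\sqrt d\,n_0^{-t/2}$, and by Lemma \ref{lem:var} its standard deviation is at most $C\sqrt{d/n_0}\,n_0^{(1-t)/2}$. Thus
\begin{equation}\label{eq:noise}
\big(\E\|\hat v_k(y_{k-1})-v_k(y_{k-1})\|_F^2\big)^{1/2}\le C\sqrt d\,n_0^{-t/2}\log n .
\end{equation}
The projection does not increase Frobenius distances to points of $\K$. By \eqref{eq:compare}, and \eqref{eq:contract} applied to batch $k$,
\[
\delta_R(y_k,\mu)\le(1-a/2)\,\delta_R(y_{k-1},\mu)+2\delta_R(\mu_k,\mu)+\kappa a\|\hat v_k(y_{k-1})-v_k(y_{k-1})\|_F .
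\]
Take $L^2$ norms, insert \eqref{eq:batch} and \eqref{eq:noise}, and iterate. Since $(1-a/2)^L\le1/n$, we obtain $\Risk_\mu\le Cn_0^{-t/2}\log n$. As $t<\alpha$ was arbitrary, the upper bound follows. \qed

\subsection{Proof of Proposition \ref{prop:fixed}}

Let $\det(\partial)$ be the constant coefficient differential operator on the Hermitian matrices defined by $\det(\partial)e^{\tr(\Sigma X)}=\det(X)e^{\tr(\Sigma X)}$. With $\theta=\beta/2$, the Cayley identity \cite[Chapter VII]{FK} states that
\[
\det(\partial)(\det\Sigma)^s=s(s+\theta)\cdots(s+(d-1)\theta)\,(\det\Sigma)^{s-1}.
\]
Differentiating at $s=0$ gives $\det(\partial)\log\det\Sigma=\theta^{d-1}(d-1)!/\det\Sigma>0$.

Let $\chi\ge0$ be a nonzero smooth function with compact support in the interior of $\K$, and let $\tau$ be the signed measure with density $\det(\partial)\chi$. Integration by parts gives $\tau(\K)=0$ and $\int\log\det\Sigma\,\tau(d\Sigma)\ne0$.

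Given $\Sigma$, the characteristic function of $Z$ at $A\in\mathbb F^{d\times B}$ is $\exp\{-\tr(\Sigma AA^*)/(2\beta)\}$. It is annihilated by $\det(\partial)$, because $AA^*$ is singular. The normalized positive and negative parts of $\tau$ therefore induce the same law of $Z$, but different means of $\log\det\Sigma$.

Draw $\Sigma_1,\dots,\Sigma_n$ independently from either of these two distributions. The data have the same law in both cases, while $T_{\log}$ converges to two different constants. So $\Risk(T_{\log};\K^n)$ stays bounded away from zero, and by \eqref{eq:meanlower} so does $\Risk_\mu$. \qed

\end{document}
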